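# An Efficient Approximation Scheme for Minimum Power Partial Cover on the Plane with the Attenuation Factor in the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum power partial cover problem (MinPowerPartCov), we are given $n$ points and $m$ sensors on the plane, and a sensor covers a disk of radius $r$ at power $c\cdot r^\alpha$. At least $k$ points must be covered with minimum total power. Li, Ran and Zhang gave a $3^\alpha$-approximation, and a PTAS was later found for constant $\alpha$. We give a deterministic $(1+\varepsilon)$-approximation for all $\alpha\ge1$ that runs on a real RAM in time $2^{(1/\varepsilon)^{O(1)}}\alpha^{O(1)}N\log^{O(1)}N$, where $N=n+m$ and all hidden constants are absolute. So the problem has an efficient PTAS even when $\alpha$ is part of the input, with $\alpha$ counted by its value rather than its bit length. In three dimensions, the same problem is shown to be APX-hard.

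**Keywords:** Power · Partial cover · Approximation scheme · Planar separator

## 1 Introduction

Sensors in a wireless network have limited batteries, and a long sensing range is expensive. In the usual model, a sensor $s$ that monitors a disk of radius $r(s)$ consumes power

$$p(s)=c\cdot r(s)^\alpha, \tag{1}$$

where $\alpha\ge1$ is the *attenuation factor*. A few remote targets can account for most of the energy. The *minimum power partial cover* problem (MinPowerPartCov) therefore asks only that $k$ of the targets be covered.

Algorithms for this problem usually enlarge disks, and by (1) this becomes costly as $\alpha$ grows. Tripling the radii multiplies the power by $3^\alpha$. To lose only a factor $1+\varepsilon$, one must control the radii to within a factor of about $1+\varepsilon/\alpha$, and enumerating local solutions at that precision takes time exponential in $\alpha$. This paper shows that on the plane, neither the ratio nor the running time has to be exponential in $\alpha$.

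### 1.1 Related Works

MinPowerPartCov is a special case of *weighted partial disk cover*. For weighted (full) disk cover, Chan *et al.* [7] gave a constant approximation and Mustafa *et al.* [18] gave a quasi-PTAS. Inamdar and Varadarajan [15] extended the constant ratio to partial cover. Their constant is large, but it does not depend on $\alpha$.

For *minimum power (full) cover*, Lev-Tov and Peleg [16] gave a PTAS for $\alpha=1$, and Bilò *et al.* [4] gave one for constant $\alpha$. Huang *et al.* [13] obtained a PTAS for multi-cover. The problem is NP-hard for every $\alpha>1$ [2].

For *minimum power partial cover*, Li, Ran and Zhang [17] obtained ratio $3^\alpha$ by the local ratio method, and Dai *et al.* [8] reduced it to $O(\alpha)$. The closest result to ours is the PTAS of Ran *et al.* [19], which also allows bounded multi-cover requirements. The schemes in [4,13,19] treat $\alpha$ as a constant. To our knowledge, the degrees of their running times grow with both $\alpha$ and $1/\varepsilon$. Recently, Feng *et al.* [10] gave a PTAS for sum of radii clustering with outliers in general metrics, which concerns $\alpha=1$.

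### 1.2 Contribution

We show that MinPowerPartCov on the plane can be approximated within $1+\varepsilon$ in time

$$2^{(1/\varepsilon)^{O(1)}}\cdot\alpha^{O(1)}\cdot N\log^{O(1)}N$$

on a real RAM (Theorem 3). The requirement $k$ is not relaxed. Among algorithms polynomial in $N$ and $\alpha$, this improves the ratios of [8,15,17] to $1+\varepsilon$. Compared with [19], the time is near-linear in $N$, and $\alpha$ occurs in no exponent. Unless P = NP, no scheme polynomial in the input length and $\alpha$ exists in $\mathbb R^3$ (Theorem 4).

The case $\alpha<\varepsilon^{-2}$ is a routine adaptation of shifted quadtrees [4,6,16]. The main work is the case $\alpha\ge\varepsilon^{-2}$. There we borrow the shifting method [3,12], Thorup's layers and path separators for planar digraphs [20], and the idea of shortcutting a tree decomposition so that errors accumulate over few hops [11].

The new ingredients are two geometric lemmas. Lemma 4 shows that the radii of an optimal solution can be smoothed at little cost. Lemma 7 shows that the effect of a smoothed solution across a separator path can be described with a number of bits polynomial in $1/\varepsilon$ and $\log\log\alpha$.

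## 2 The Problem and a Preprocessing

Write $|xy|$ for Euclidean distance and $B(s,r)$ for the closed disk with center $s$ and radius $r$. The constant $c$ does not affect ratios, so we take $c=1$.

**Definition 1 (MinPowerPartCov).** *The input is a set $X$ of $n$ points and a set $S$ of $m$ sensors on the plane, an integer $0\le k\le n$, and a number $\alpha\ge1$. The task is to choose radii $r(s)\ge0$ so that the disks $B(s,r(s))$ cover at least $k$ points and $p(r)=\sum_s r(s)^\alpha$ is minimum.*

Let $opt$ be the optimal power and $N=n+m$. We allow several disks at one sensor, since all but the largest can be dropped. Let $\delta(y)$ be the distance from $y\in\mathbb R^2$ to its nearest sensor, so that $|\delta(y)-\delta(z)|\le|yz|$.

We assume that $1/\varepsilon$ is a power of two exceeding a large absolute constant, and we prove ratio $1+O(\varepsilon)$. All constants in $O(\cdot)$ are absolute. Real arithmetic, including powers and logarithms, has unit cost.

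**Bounding the scales.** Compute $\delta$ on $X$ using the Voronoi diagram of $S$, and let $\Delta$ be the $k$-th smallest value. The cases $k=0$ and $\Delta=0$ are trivial. Otherwise $\Delta^\alpha\le opt\le n\Delta^\alpha$, so optimal radii are at most $n\Delta$. We make three changes.

1. Cover every point with $\delta(x)\le\varepsilon\Delta/n$ from its nearest sensor, delete these points, and decrease $k$ accordingly. This costs at most $\varepsilon\cdot opt$.
2. Delete the points with $\delta(x)>n\Delta$.
3. On each axis, shorten to $3n\Delta$ every longer gap between consecutive coordinates of $X\cup S$. This does not affect which points are covered by a disk of power at most $2\,opt$.

Rescale so that $\varepsilon\Delta/n=1$. The *residual instance* lies in a square of side $(N/\varepsilon)^{O(1)}$. It has a solution of power at most $opt$ with radii in $[1,n\Delta]$.

**Lists.** A *list* for a point set $Y$ consists of pairs $(\omega,j)$. Each pair comes with a family of disks, stored by back pointers, that has power at most $\omega$ and covers at least $j$ points of $Y$. Lists for disjoint sets are combined by adding pairs.

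As in knapsack algorithms [14], we *trim* lists. We discard pairs with $\omega>2n\Delta^\alpha$, round each positive $\omega$ up to some $(1+\theta)^i$ with integer $i\ge0$, and keep the largest $j$ for each $\omega$. If lists are combined to depth $d$, we take $\theta=\varepsilon/d$. The total loss is then a factor $1+O(\varepsilon)$, and each list has length $O(\alpha d\varepsilon^{-1}\log(N/\varepsilon))$.

**Localization.** For large $\alpha$, the residual instance splits into groups that each have a single scale.

**Lemma 1.** *Suppose $\alpha\ge\varepsilon^{-2}$. One can construct $\varepsilon^{-2}$ partitions of $X$ into groups, where each group $Y$ has a scale $\lambda$, lies in a square of side $\lambda/\varepsilon$, and satisfies $\lambda\le\delta(x)<2\lambda$ for $x\in Y$. For one of these partitions there are disk families $\mathcal F_Y$, with radii in $[\lambda,3\lambda]$, such that their total power is at most $(1+O(\varepsilon))opt$ and $\sum_Y|Y\cap\bigcup\mathcal F_Y|\ge k$.*

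*Proof.* Start from the solution above. For one of its disks $B(s,r)$, split the points of the disk with $\delta(x)\le(1-\varepsilon)r$ into $O(\varepsilon^{-2})$ sets of diameter at most $\varepsilon r/2$. Each set is covered by a disk of radius $(1-\varepsilon/2)r$ at the nearest sensor of one of its members. Add these disks. Their total power is $O(\varepsilon^{-2})e^{-\varepsilon\alpha/2}r^\alpha\le\varepsilon r^\alpha$.

Do this for every disk, including the added ones. The process ends because $\delta\ge1$ on $X$, and the total power is at most $opt/(1-\varepsilon)$. Assign each covered point $x$ to a smallest disk containing it. The radius $r$ of that disk satisfies $(1-\varepsilon)r<\delta(x)\le r$.

For $i,j\in\{0,\dots,1/\varepsilon-1\}$, classify the points by $\lfloor\log_2\delta(x)+i\varepsilon\rfloor$. Split the class with $\delta\in[\lambda,2\lambda)$ by a grid of side $\lambda/\varepsilon$ with origin $(j\lambda,j\lambda)$. The points assigned to one disk always lie in at most eight groups. For random $i,j$, they lie in a single group with probability $1-O(\varepsilon)$. Give each of these groups a copy of the disk, and average over $i,j$. □

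For $\alpha\ge\varepsilon^{-2}$, define

$$\xi=\frac\varepsilon\alpha,\qquad \eta=\frac{6\ln\alpha}\alpha,\qquad \Lambda=\frac\eta\xi,\qquad \mu=\frac1\Lambda,\qquad \tau=\frac{6\ln\Lambda}\alpha .$$

Since $\varepsilon$ is small, we have

$$\xi\le\varepsilon\tau,\qquad \tau\le\eta\le\mu\le\varepsilon,\qquad \eta\mu=\xi. \tag{2}$$

In particular, any quantity that is $O(\xi)$ is at most $\tau$. In Section 3.2 we guess the largest radius in each group, as [17] does for the whole instance. This leads to instances of the following form.

**Definition 2.** *An instance with $\alpha\ge\varepsilon^{-2}$ is* normalized *if its sensors and points lie on the grid $(\xi/20)\mathbb Z^2$ inside a grid square of side at most $2/\varepsilon$, and $1-\eta<\delta(x)\le1$ for every point $x$. Sensors are distinct, and points are counted with multiplicities.*

The square contains at most $\alpha^5$ grid points.

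## 3 A Separator Algorithm

We first treat normalized instances and then return to the original problem.

### 3.1 Algorithm After the Preprocessing

In this subsection, $X$, $S$ and $\delta$ refer to a normalized instance. The algorithm has three steps.

(i) Replace the square by a planar graph, and cut the graph into bands.

(ii) Decompose each band by paths along which $\delta$ grows at almost unit speed.

(iii) Run a dynamic program that stores a few auxiliary disks on each of these paths.

**Step (i).** Draw all segments between grid points of the square, and make every crossing a vertex. This gives a connected plane graph $G$ of size $\alpha^{O(1)}$. Every vertex reaches a grid point by a path of length at most $3\xi/20$. Hence

$$\text{any two vertices } y,z \text{ are joined by a path of length at most } |yz|+\xi. \tag{3}$$

The *slack* of a path directed from $y$ to $z$ is its length minus $(\delta(z)-\delta(y))$. Slack is nonnegative and additive, and every edge has slack at most $\xi$.

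Following [20], let layer $0$ consist of one vertex. For odd $i$, layer $i$ consists of the new vertices reachable *from* earlier layers with slack at most $5\tau$. For even $i>0$, it consists of the new vertices that can *reach* earlier layers with slack at most $5\tau$. The layers exhaust $G$, and

$$\text{the ends of a path of slack at most } 5\tau \text{ are at most two layers apart.} \tag{4}$$

The minimum-slack forests that define the layers form a rooted spanning tree of $G$. A root path of this tree meets each layer in at most one subpath. That subpath has slack at most $5\tau$ in one of its two directions.

For each of $1/\varepsilon$ offsets, cut the sequence of layers after every $1/\varepsilon$ layers, and call the parts *bands*. The *band graph* is the subgraph induced by a band and the eight layers on either side of it. The points of each band will be covered separately, using sensors of its band graph.

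**Step (ii).** Recall that a tree decomposition assigns a bag of vertices to each node of a tree. Every vertex and every edge lies in some bag, and the bags containing a given vertex form a subtree. Consequently, a path between vertices of two bags meets every bag on the tree path between those bags. Call a directed path of slack at most $\xi$, possibly a single vertex, a *piece*.

**Lemma 2.** *Each band graph has a binary tree decomposition of depth $O(\log\alpha)$, computable in time $\alpha^{O(1)}$, in which every bag is the union of $O(\varepsilon^{-1}\tau/\xi)$ pieces.*

*Proof.* In $G$, delete the layers after the band graph and contract those before it, if any, into the root. This leaves a planar graph with a rooted spanning tree. Such a graph has a tree decomposition of maximum degree three whose bags are unions of at most three root paths [9].

We balance this decomposition in the standard way (cf. [5]). Split its tree recursively at an edge, alternately balancing the number of nodes and the number of previously cut edges leaving the current subtree. The depth is logarithmic, and each subtree has $O(1)$ leaving edges. The new bag of a subtree is the union of the old bags at its nodes incident to a leaving edge or to the splitting edge. A single node keeps its bag. So each new bag is a union of $O(1)$ root paths.

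Remove the contracted vertex from all bags. Each root path now consists of $O(1/\varepsilon)$ directed paths of slack at most $5\tau$. Each of these splits greedily into $O(\tau/\xi)$ pieces. □

Let $P$ be a piece with first vertex $y_0$. Its *anchor* $a$ is a sensor nearest to $y_0$. For $y\in P$, let $u(y)$ be $\delta(y_0)$ plus the length of $P$ from $y_0$ to $y$. For $y$ at or before $z$ on $P$,

$$u(y)-\xi\le\delta(y)\le|ay|\le u(y),\qquad u(z)-u(y)-\xi\le\delta(z)-\delta(y)\le|yz|\le u(z)-u(y). \tag{5}$$

Let $v$ be the last vertex of $P$ with $u(v)\le1+2\eta$. If there is none, $P$ gets no portals. Otherwise, for $z$ at or before $v$, put $t(z)=\min\{u(z)-u(y_0),\,u(v)-u(z)\}$. We choose $O(\Lambda\log\alpha)$ vertices of $P$ as *portals*, including $v$, so that each such $z$ has a portal $y$ at or before it with

$$u(z)-u(y)\le\max\{\xi,\ \mu\,t(z)\}. \tag{6}$$

To do so, partition $[u(y_0),u(v)]$ from both ends towards the middle. Use intervals of length at most $\xi$ up to distance $\eta$ from an end. After that, let the distance from the end grow by a factor $1+\mu$ with each interval. Take the first vertex in each interval.

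A *relay* on $P$ is a disk $B(y,\rho-u(y))$ of positive radius, where $y$ is a portal and $\rho\in[1-2\eta,1+\eta]$ is a multiple of $\xi$. We call $\rho$ its *level*. By (5), relays of equal level on $P$ are nested, and the one with the earliest center is the largest. The pieces of one bag carry $\Lambda^{O(1)}$ relays in total.

**Step (iii).** For each sensor or point $o$ in the band graph, fix a node $h(o)$ whose bag contains it. Let $g=\lceil\sqrt{\log\alpha}\,\rceil$. For a node $w$, let $J(w)$ consist of $w$, its ancestors within distance $g$, and its ancestors whose depth is divisible by $g$. Then $|J(w)|=O(g)$. For fixed $w$, the nodes $w'$ with $w\in J(w')$ form a subtree whose top node is $w$.

Let $b=C_0\varepsilon^{-1}(\tau/\xi)^2$ for a large absolute constant $C_0$. A *certificate* for a band makes the following choices.

- Each sensor of the band graph gets either no disk or a radius in $[1-\eta,1+\tau]$ that is a multiple of $\xi$.
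- Each node $w$ gets a set $\mathcal V_w$ of at most $b$ relays on the pieces of its bag.

Every relay $D\in\mathcal V_w$ must be *supported*. This means that for some node $w'$ with $w\in J(w')$, the disk $D$ is properly contained either in a relay chosen at a node of $J(w')$ or in the disk of a sensor $s$ with $h(s)=w'$.

A point $x$ of the band is *certified* if it lies in a relay chosen at a node of $J(h(x))$. The *cost* of a certificate is the sum of its sensor powers, each rounded up to a multiple of $\varepsilon\alpha^{-7}$. Each power lies in $[\alpha^{-7},\alpha^6]$. So rounding loses at most a factor $1+\varepsilon$, and there are only $\alpha^{O(1)}$ possible costs.

> **Algorithm 1.** *Cover*$(X,S)$
>
> **Input:** A normalized instance. **Output:** A list for $X$.
>
> 1. Construct $G$ and its layers.
> 2. For each offset, each band and each cost, find a certificate of that cost that certifies the most points.
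> 3. For each offset, combine the lists of its bands, keeping the best count for each cost.
> 4. Return the union of these lists.

**Theorem 1.** *Algorithm 1 returns a valid list and runs in time $2^{O(\varepsilon^{-10})}\alpha^{O(1)}$.*

*Proof.* Starting from a relay, pass repeatedly to a disk that supports it. The containments are proper, so this ends at the disk of a sensor. Hence every certified point is covered. Bands are disjoint, so no point is counted twice.

Line 2 is a bottom-up dynamic program. A state at $w$ specifies the sets $\mathcal V_{w'}$ for $w'\in J(w)$, marks on those of their relays that are already supported, and the cost spent in the subtree of $w$. Its value is the largest number of certified points $x$ with $h(x)$ in that subtree.

At $w$, combine child states that agree with the chosen sets on common nodes. Add their costs and values, and unite their marks. Next, process the sensors with $h(s)=w$ one at a time, trying every choice of disk. Mark every relay in the state that is properly contained in one of these disks or in another relay of the state. Count the certified points with $h(x)=w$, and discard states in which a relay of $\mathcal V_w$ is unmarked. By the subtree property of $J$, this optimizes over exactly the certificates.

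We have $b=O(\varepsilon^{-3}\log^2\Lambda)$ and $\log\Lambda=O(\log(1/\varepsilon)\log\log\alpha)$. The logarithm of the number of choices of sets and marks is therefore

$$O(gb\log\Lambda)=O\big(\varepsilon^{-10/3}(\log\alpha)^{2/3}\big)=O(\varepsilon^{-10}+\log\alpha),$$

where the last step uses $xy\le x^3+y^{3/2}$. All the work is polynomial in this number of choices and in $\alpha$. □

It remains to show that a near-optimal solution has certificates. Call an angle *flat* if it is at least $\pi-3\mu$.

**Lemma 3.** *Let $o\in\mathbb R^2$, and let $A$ be a finite set with $\big||oa|-1\big|\le3\eta$ for all $a\in A$. There is a set $A'\subseteq A$ of size $O(\Lambda^2)$ with the following property. If $a\in A$ and $y\in\mathbb R^2$ satisfy $\big||ay|-1\big|\le3\eta$, and $\angle oay$ is not flat, then some $a'\in A'$ has $|aa'|=O(\mu)$ and $|a'y|\le|ay|+\tau$.*

*Proof.* Cut the annulus around $o$ into $O(\Lambda^2)$ tiles, using rings of width at most $\xi$ and sectors of angle at most $\mu$. From each nonempty tile, put the first and last element in angular order into $A'$. Tiles have diameter $O(\mu)$, and we will take $a'$ from the tile of $a$.

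Suppose $y$ is outside the closed sector of $a$. Then one of the two chosen elements satisfies $\angle a'oy\le\angle aoy$. Since $|oa'|$ and $|oa|$ differ by at most $\xi$, we get $|a'y|\le|ay|+\xi$.

Now suppose $y$ is in that sector. We claim that $|oy|\le12\eta$. Assume $y\ne o$. Since $\angle aoy\le\mu$, the law of sines shows that $\angle oya\le2\mu$ or $\angle oya\ge\pi-2\mu$. The former would make $\angle oay$ flat. The latter gives $|oa|\ge|ay|+|oy|/2$, which proves the claim.

On the segment $oy$, the function $z\mapsto|a'z|-|az|$ has gradient of norm $O(\mu)$, and its value at $o$ is at most $\xi$. So its value at $y$ is at most $\xi+O(\eta\mu)=O(\xi)$. □

The following smoothing lemma is the key to the analysis.

**Lemma 4.** *For any $r^*:S\to[1-\eta,1]$, there is a function $r$ with $r^*\le r\le1$ and $p(r)\le p(r^*)/(1-\varepsilon)$ for which the following holds. Assign each point $x$ covered by $r$ to a sensor $s$ maximizing $r(s)-|sx|$, and call $(s,x)$ a* served pair. *Let $(s,x)$ and $(s',x')$ be served pairs, possibly equal, with $|xx'|\le1$. Let $a$ be a sensor such that $|ax|,|ax'|\le1+2\eta$ and $\angle s'x'a$ is not flat. Then*

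$$r(s)-|sx|\ \ge\ r(s')-|ax|-2\tau. \tag{7}$$

*Proof.* For each sensor $s'$, apply Lemma 3 with center $s'$ to $X\cap B(s',1)$, and call the resulting set $Q(s')$. For each $q\in Q(s')$, apply Lemma 3 with center $q$ to $S\cap B(q,1+3\eta)$. Let $K(s')$ be the union of these sensor sets. Both applications are valid because $\delta>1-\eta$ on $X$. We have $|K(s')|=O(\Lambda^4)\le\Lambda^5$.

Define $r(s)$ as the maximum of $r^*(s_0)-j\tau$ over all sequences $s_0,\dots,s_j=s$ with $j\ge0$ and $s_{i+1}\in K(s_i)$. Then $r^*\le r\le1$, and $r(a')\ge r(s')-\tau$ whenever $a'\in K(s')$. Since $r^*(s_0)-j\tau\le r^*(s_0)e^{-j\tau}$,

$$p(r)\le p(r^*)\sum_{j\ge0}(\Lambda^5e^{-\alpha\tau})^j=\frac{p(r^*)}{1-\mu}\le\frac{p(r^*)}{1-\varepsilon}.$$

Now take $s,x,s',x',a$ as in the statement. Since $\angle s'x'a$ is not flat, some $q\in Q(s')$ satisfies $|qx'|=O(\mu)$ and $|qa|\le|x'a|+\tau\le1+3\eta$. Then $|qx|\le1+O(\mu)$, while $|aq|,|ax|>1-\eta$. So $\angle qax$ is not flat, and some $a'\in K(s')$ has $|a'x|\le|ax|+\tau$. By the choice of $s$,

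$$r(s)-|sx|\ge r(a')-|a'x|\ge r(s')-|ax|-2\tau. \qquad\square$$

Fix such a function $r$. For a served pair $(s,x)$, we have $|sx|\le r(s)\le1$. Define the thin ellipse

$$E(s,x)=\{z:\ |sz|+|zx|\le|sx|+\tau\}.$$

**Lemma 5.** *Let $(s,x)$ be served, let $z\in E(s,x)$, and let $a$ be a sensor with $|az|\le\delta(z)+\xi$. Then $|ax|\le|sx|+2\tau$. Moreover:*

*(a) If $\angle sxa$ is not flat, then $|sz|\le\delta(z)+4\tau$.*

*(b) If $\angle sxa$ is flat, then $|zx|\le4\eta$, and the function $y\mapsto|sy|+|ay|$ varies by $O(\xi)$ on $B(x,11\eta)$.*

*Proof.* We have $|az|\le|sz|+\xi$. Hence $|ax|\le|sz|+|zx|+\xi\le|sx|+2\tau\le1+2\eta$.

(a) Apply (7) with both pairs equal to $(s,x)$. This gives $|sx|\le|ax|+2\tau$. Therefore

$$|sz|\le|sx|-|zx|+\tau\le|az|+3\tau\le\delta(z)+4\tau.$$

(b) Suppose $|zx|>4\eta$. Since $|zx|(1-\cos\angle zxs)\le|sz|+|zx|-|sx|\le\eta$, we have $\angle zxs<\pi/4$. So $\angle zxa$ is obtuse, and $|az|\ge|ax|>1-\eta$. But also $|az|\le|sz|+\xi\le1+\tau-4\eta+\xi\le1-2\eta$, a contradiction.

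The gradient of $y\mapsto|sy|+|ay|$ has norm at most $3\mu$ at $x$, and so has norm $O(\mu+\eta)$ on $B(x,11\eta)$. By (2), the variation is $O(\eta\mu)=O(\xi)$. □

**Lemma 6.** *If $(s,x)$ is served, then $s$ is within six layers of $x$, and every vertex of $G$ in $E(s,x)$ is within eight layers of $x$.*

*Proof.* Let $z\in E(s,x)$ be a vertex, and apply Lemma 5 with a sensor $a$ nearest to $z$. In case (a), (3) gives a path from $s$ to $z$ of slack at most $5\tau$. In case (b),

$$\delta(z)=|az|\ge|ax|+|sx|-|sz|-O(\xi)\ge\delta(x)+|xz|-2\tau,$$

so (3) gives such a path from $x$ to $z$. By (4), every vertex in $E(s,x)$ is within two layers of $s$ or of $x$.

The segment $sx$ is a path of $G$ inside $E(s,x)$. So it has an edge with one end within two layers of $s$ and the other within two layers of $x$. Applying (4) to this edge proves both claims. □

The next lemma reroutes a served pair through a portal. It also shows that few levels are needed on each piece.

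**Lemma 7.** *For each piece $P$ there is a set $W_P$, a union of $O(1)$ intervals of length $O(\tau)$, with the following property. If $(s,x)$ is served and $z$ is a vertex of $P$ in $E(s,x)$, then $P$ has a portal $y$ with*

$$|sy|+|yz|\le|sz|+O(\xi), \tag{8}$$

*and either $y=v$ or $r(s)-|sy|+u(y)\in W_P$.*

*Proof.* Since $u(z)\le|sz|+\xi\le1+2\eta$, the vertex $v$ exists and $z$ is at or before it. By (5), Lemma 5 applies with the anchor $a$ of $P$.

*Case 1: $\angle sxa$ is flat.* Here $u(z)\ge\delta(x)-|zx|\ge1-5\eta$. So $|zv|\le7\eta$ and $v\in B(x,11\eta)$. By (5), $|av|-|az|\ge|zv|-\xi$. Lemma 5(b) then gives $|sv|\le|sz|-|zv|+O(\xi)$. We take $y=v$.

*Case 2: $\angle sxa$ is not flat.* Take the portal $y$ given by (6), and write $t=t(z)$. If $|yz|\le\xi$, then (8) is immediate. Otherwise $t>\eta$ and $|yz|\le\mu t$. Consider the vectors

$$\mathbf e=z-y,\qquad \mathbf f=v-z,\qquad \mathbf g=z-s,$$

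and let hats denote unit vectors. By (5), $|\mathbf f|,|\mathbf g|\ge t-\xi\ge t/2$. By (5) and Lemma 5(a),

$$|\mathbf e|+|\mathbf f|-|\mathbf e+\mathbf f|\le\xi,\qquad |\mathbf g|+|\mathbf f|-|\mathbf g+\mathbf f|\le\delta(z)+4\tau+|zv|-\delta(v)\le5\eta.$$

Any nonzero vectors $\mathbf p,\mathbf q$ satisfy

$$|\mathbf p|+|\mathbf q|-|\mathbf p+\mathbf q|=\frac{|\mathbf p||\mathbf q|\,|\hat{\mathbf p}-\hat{\mathbf q}|^2}{|\mathbf p|+|\mathbf q|+|\mathbf p+\mathbf q|}\ge\frac14\min\{|\mathbf p|,|\mathbf q|\}\,|\hat{\mathbf p}-\hat{\mathbf q}|^2.$$

Hence $|\mathbf e|\,|\hat{\mathbf e}-\hat{\mathbf f}|^2\le4\xi$ and $|\hat{\mathbf g}-\hat{\mathbf f}|^2\le40\eta/t$. It follows that $|\mathbf e|\,|\hat{\mathbf e}-\hat{\mathbf g}|^2\le8\xi+80\mu\eta=88\xi$. Finally,

$$|sy|^2=|\mathbf g-\mathbf e|^2=(|\mathbf g|-|\mathbf e|)^2+|\mathbf g||\mathbf e|\,|\hat{\mathbf e}-\hat{\mathbf g}|^2.$$

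Since $|\mathbf e|\le|\mathbf g|/2$, this gives $|sy|\le|\mathbf g|-|\mathbf e|+88\xi$, which is (8).

We now bound the levels in Case 2. By (8) and Lemma 5(a),

$$|sy|\le\delta(z)-|yz|+5\tau\le\delta(y)+5\tau\le u(y)+5\tau.$$

Also $|sy|\ge\delta(y)\ge u(y)-\xi$. So $r(s)-|sy|+u(y)$ is within $5\tau$ of $r(s)$.

Consider all served pairs that fall into Case 2 on $P$. Their points lie in $B(a,2)$, so the pairs split into $O(1)$ classes, each with a point set of diameter at most $1$. For two pairs $(s,x)$ and $(s',x')$ in one class, (7) and $|ax|\le|sx|+2\tau$ give $r(s)\ge r(s')-4\tau$. Thus one interval of length $14\tau$ suffices for each class. □

**Theorem 2.** *For every $r^*:S\to[1-\eta,1]$, the list returned by Algorithm 1 contains a pair $(\omega,j)$ such that $\omega\le(1+O(\varepsilon))p(r^*)$ and $j$ is at least the number of points covered by $r^*$.*

*Proof.* Take $r$ from Lemma 4. By Lemma 6, a sensor serves at most two bands, and it serves two for at most $12$ offsets. Fix an offset for which paying for each sensor once in every band it serves costs at most $(1+12\varepsilon)p(r)$.

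Fix a band. We construct a certificate that certifies all its served points. It uses only the sensors serving this band, with radii $r(s)+O(\xi)$. This suffices, since $(1+O(\xi))^\alpha=1+O(\varepsilon)$.

*Three nodes for each pair.* Let $(s,x)$ be served, with $x$ in the band. Put $w_0=h(x)$, and let $w_2$ be the lowest common ancestor of $h(x)$ and $h(s)$. Let $w_1$ be the highest node of $J(h(x))$ in the subtree of $w_2$. Define $w_3$ in the same way from $h(s)$. Among any $g$ consecutive depths, one is divisible by $g$, so $w_2\in J(w_1)\cap J(w_3)$. For $i=1,2,3$, the node $w_i$ lies on the tree path from $w_{i-1}$ to $h(s)$.

*Three portals.* Put $z_0=x$. For $i=1,2,3$, we find a portal $z_i$ on a piece of the bag of $w_i$ such that

$$|sz_i|+|z_iz_{i-1}|\le|sz_{i-1}|+C\xi \tag{9}$$

for an absolute constant $C$.

Take the path from $s$ to $z_{i-1}$ given by (3). By the earlier instances of (9), each of its vertices $z$ satisfies $|sz|+|zx|\le|sx|+(2C+1)\xi$. So the path lies in $E(s,x)$, and by Lemma 6 it lies in the band graph. It therefore meets the bag of $w_i$ at some vertex $z$. Apply Lemma 7 to $z$ and a piece of this bag containing it, and let $z_i$ be the resulting portal. Then (8) and (3) give (9). They also show that $z_i\in E(s,x)$.

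*Three relays.* Let $D_i$ be the disk centered at $z_i$ whose radius is

$$r(s)-|sz_i|+i(C+2)\xi,$$

increased by less than $\xi$ so that its level is a multiple of $\xi$. Since $z_i\in E(s,x)$,

$$1-2\eta\le\delta(x)-\tau\le r(s)-|sz_i|+u(z_i)\le1+\xi.$$

By (9), the radii are positive and

$$x\in D_1\subsetneq D_2\subsetneq D_3\subsetneq B\big(s,\ r(s)+4(C+2)\xi\big). \tag{10}$$

So each $D_i$ is a relay. Give $s$ the last radius in (10), rounded up to a multiple of $\xi$, and *propose* $D_i$ at $w_i$.

*Selection.* Do this for all served pairs of the band. On each piece $P$ of each node, keep the largest proposed relay centered at $v$. Among the other proposed relays, keep the largest of each level. By Lemma 7, only $O(\tau/\xi)$ levels occur. So by Lemma 2, each node keeps at most $b$ relays.

Every proposed relay is contained in a relay kept at the same node. Hence (10) shows that a kept $D_1$ is supported through $J(w_1)$, a kept $D_2$ through $J(w_3)$, and a kept $D_3$ by the sensor $s$. Since $w_1\in J(h(x))$, every served point of the band is certified. □

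### 3.2 The Whole Algorithm

For small $\alpha$, a shifted quadtree is enough. The choice of shifts below follows Chan [6].

**Lemma 8.** *A solution of the residual instance with power at most $(1+O(\varepsilon))opt$ can be found in time $2^{(\alpha/\varepsilon)^{O(1)}}N\log^{O(1)}N$.*

*Proof.* Let $M=1/\varepsilon+1$, which is odd. Let $L=(N/\varepsilon)^{O(1)}$ be a power of two exceeding both $4Mn\Delta$ and the width of the instance. For each $j=0,\dots,M-1$, consider the nested grids of sides $L,L/2,\dots,1$ with origin $(jL/M,jL/M)$.

For a disk of radius $r\in[1,n\Delta]$ in the solution of Section 2, let $\ell(r)$ be the power of two in $(2Mr,4Mr]$. Since $M$ is odd, as $j$ varies the grid of side $\ell(r)$ runs through all $M$ diagonal translates by multiples of $\ell(r)/M>2r$. So the disk meets a grid line for at most two values of $j$. For some $j$, paying for each disk once in every cell of side $\ell(r)$ that it meets costs at most $(1+6/M)opt$.

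Divide each cell of side $\ell$ into pixels of side $\nu\ell$, where $\nu$ is a power of two with $\varepsilon^2/(2\alpha)<\nu\le\varepsilon^2/\alpha$. Fix one sensor in every pixel that contains a sensor. A *candidate* for a cell is a disk centered at a fixed sensor of that cell or one of its eight neighbors, with radius a multiple of $\nu\ell$ and at most $\ell$. A cell has $(\alpha/\varepsilon)^{O(1)}$ pixels and candidates.

Suppose $B(s,r)$ meets a cell of side $\ell(r)$. Then some candidate of radius at most $r+4\nu\ell(r)=r(1+O(\varepsilon/\alpha))$ contains every pixel of that cell which the disk meets.

For each cell containing points and each set $U$ of its pixels, we compute a trimmed list in which points of $U$ count as already covered. Try every set of candidates, add the pixels contained in them to $U$, pass the covered region to the children, and combine their lists. At cells of side $1$, count the points in covered pixels. There are $O(n\log(N/\varepsilon))$ cells, and the depth is $O(\log(N/\varepsilon))$. Combine the lists of the at most four top cells, and take the cheapest feasible pair over all $j$. □

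> **Algorithm 2.** *MinPowerPartCov*$(X,S,k,\alpha,\varepsilon)$
>
> **Input:** An instance and an accuracy $\varepsilon$. **Output:** Radii covering at least $k$ points.
>
> 1. Construct the residual instance. If $\alpha<\varepsilon^{-2}$, solve it by Lemma 8 and go to line 5.
> 2. For each partition of Lemma 1, each group $Y$ of scale $\lambda$, and each $R=\lambda(1+\xi)^i\in[\lambda,4\lambda]$:
>    - Take $Y$ and the sensors within $3\lambda$ of its square, and divide all lengths by $R$. Move the points and sensors to their nearest points of $(\xi/20)\mathbb Z^2$, merging those that coincide.
>    - Give each sensor a *base disk* of radius $1-\eta$. Remove the points covered by base disks and the points with $\delta>1$, and run Algorithm 1.
>    - Add the power and count of the base disks to every returned pair. Enlarge all radii by $\xi$, and undo the moving and scaling.
> 3. For each group, unite its lists over all $R$ and add the pair $(0,0)$. For each partition, combine the lists of its groups along a balanced binary tree, with trimming.
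> 4. Take the cheapest pair that meets the residual requirement.
> 5. Return these disks together with those chosen in the preprocessing.

**Theorem 3.** *For every $\alpha\ge1$ and $\varepsilon\in(0,1)$, MinPowerPartCov on the plane has a deterministic $(1+\varepsilon)$-approximation that runs on a real RAM in time $2^{(1/\varepsilon)^{O(1)}}\alpha^{O(1)}N\log^{O(1)}N$. All hidden constants are absolute.*

*Proof.* If $\alpha<\varepsilon^{-2}$, Lemma 8 gives the result. So assume $\alpha\ge\varepsilon^{-2}$.

Moving to the grid changes each distance by at most $\xi/10$, so all lists are valid after the enlargement. The scaled radii are at least $1-\eta$, so the enlargement multiplies power by $1+O(\varepsilon)$.

Consider the good partition of Lemma 1 and a group with $\mathcal F_Y\ne\emptyset$. Let $r_{\max}$ be the largest radius in $\mathcal F_Y$. One of the guesses satisfies $(1+\xi)r_{\max}\le R<(1+\xi)^2r_{\max}$. After scaling by this $R$, the radii of $\mathcal F_Y$ lie in $[1/4,1/(1+\xi)]$, and its power is at least $1/2$.

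Adding $\xi/10$ to these radii preserves coverage after the move. It keeps the radii at most $1$ and multiplies the power by $1+O(\varepsilon)$. The base disks cost at most $\alpha^5(1-\eta)^\alpha\le1/\alpha\le\varepsilon$ in total. So raising every sensor's radius to at least $1-\eta$, and also paying for the base disks, loses only another factor $1+O(\varepsilon)$.

By Theorem 2, the list of $Y$ contains a pair that covers at least as many points of $Y$ as $\mathcal F_Y$ does, with at most $1+O(\varepsilon)$ times its power. Summing over the groups, and including the losses from trimming and preprocessing, gives ratio $1+O(\varepsilon)$.

Each partition has at most $n$ groups and $O(\log(N/\varepsilon))$ scales. A sensor is used by $O(1)$ groups at each scale, and each group has $O(\alpha/\varepsilon)$ guesses. Theorem 1 and the bound on list lengths now give the running time. Finally, divide $\varepsilon$ by a suitable absolute constant. □

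## 4 Hardness in Three Dimensions

The restriction to the plane in Theorem 3 cannot be removed, unless P = NP.

**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that, unless P = NP, MinPowerPartCov in $\mathbb R^3$ has no $(1+\varepsilon_0)$-approximation running in time polynomial in the input length and $\alpha$. This holds even for $k=n$.*

*Proof.* Vertex cover is APX-hard on cubic graphs [1]. Take a cubic graph with vertices $a_1,\dots,a_t$, where $t$ is large. Subdivide its $e$-th edge by two new vertices $b_{2e-1},b_{2e}$. The vertex cover number was at least $t/2$, and it increases by exactly $3t/2$. So vertex cover is APX-hard on the resulting graphs $H$ as well.

Let $\beta=1/(10t)$, $\gamma=\beta^2/40$ and $\zeta=\beta/(7t)$. In cylindrical coordinates (radius, angle, height), place sensors at

$$a_i=(0,0,i\zeta),\qquad b_j=(2-\gamma,\,j\beta,\,0).$$

For an edge $a_ib_j$ of $H$, consider the point $(1,j\beta+\varphi,i\zeta)$. Its distance to $a_i$ is $1$, and its squared distance to $b_j$ is

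$$(1-\gamma)^2+2(2-\gamma)(1-\cos\varphi)+(i\zeta)^2.$$

This is at most $1$ for $\varphi=0$ and at least $1$ for $\varphi=\beta/4$. Choose $\varphi\in[0,\beta/4]$ to make it equal to $1$, and add the point to $X$. For an edge $b_jb_{j+1}$, add the point $(\varrho,(j+\frac12)\beta,0)$ with $\varrho\in[5/2,3]$ that is at distance $1$ from both ends.

Each point is at distance $1$ from the two ends of its edge. Its squared distance to every other sensor is at least $1+\Omega(\min\{\zeta^2,\beta^2\})=1+\Omega(t^{-4})$.

Set $\alpha=t^5$ and $k=n$. A vertex cover of $H$ gives a solution whose power equals its size, which is at most $4t$. Conversely, covering a point from a sensor that is not an end of its edge costs $e^{\Omega(t)}$, and covering it from an end costs at least $1$. So any solution of power at most $8t$ gives a vertex cover of size at most its power.

Rounding the Cartesian coordinates to precision $t^{-7}$ changes each value $|sx|^\alpha$ by a factor $1\pm O(t^{-2})$. Thus the reduction takes polynomial time and preserves a constant gap. □

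## 5 Conclusion

We gave a $(1+\varepsilon)$-approximation for minimum power partial cover on the plane whose running time, for fixed $\varepsilon$, is near-linear in the number of points and sensors and polynomial in $\alpha$. No scheme polynomial in $\alpha$ and the input length exists in three dimensions unless P = NP. The constants in our algorithm are large, so the result concerns complexity rather than practical performance.

Two questions remain. Can the factor $\alpha^{O(1)}$ be replaced by a polynomial in $\log\alpha$? Does a similar scheme exist for the partial multi-cover problem raised in [17]? The second would need a new idea, because Lemma 4 relies on one sensor being able to stand in for many others.
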